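# On the complexity of synthesizing learners for singleton classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *uniform learning*, a machine receives a description of a class of recursive functions and has to produce a learner for that class. Zilles showed that descriptions of singleton classes already yield hardest problems among the solvable ones. We ask whether they also account for the whole difficulty of the general, unsolvable synthesis problem.

If difficulty is measured by oracles, they do. There is a decidable set of descriptions of singletons such that any oracle enabling a finite team to learn it is high, and hence suffices for learning all recursive functions. This strengthens both Jantke's impossibility theorem and the theorem of Adleman and Blum.

If difficulty is measured by intrinsic complexity, they do not. Singletons form the bottom of an infinite hierarchy of synthesis problems. An oracle below the halting problem collapses this hierarchy if and only if it is high or has PA degree.

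*Key words:* inductive inference, uniform learning, intrinsic complexity, high oracles

## 1 Introduction

A learner in Gold's model [7] reads the values of a recursive function and must converge to a program for it. No learner does so for all recursive functions, so some knowledge about the target class is needed. In uniform learning this knowledge is part of the input: a meta-learner gets a *description*, that is, an index of a numbering whose total functions form the target class. Jantke [9] discovered that no meta-learner copes with all descriptions of singleton classes.

Zilles [16] carried the *intrinsic complexity* of Freivalds, Kinber, and Smith [6] over to this setting. She proved that every solvable uniform learning problem is reducible to a set of descriptions of singletons. Her completeness results concern solvable problems. The problem that motivates uniform learning, namely to synthesize a learner for *every* learnable class, is unsolvable. Do singletons capture its difficulty as well? The question has two readings:

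- Does every oracle that solves the synthesis problem for singletons solve the general problem?
- Is the general problem reducible to the problem for singletons?

We answer the first question positively and the second negatively.

The closest earlier result on the first question is due to Adleman and Blum [1]: an oracle allows for learning all recursive functions iff it is high. Variants, including teams, are studied by Fortnow et al. [5]; see also Kummer and Stephan [12], and Barmpalias et al. [2] for a transfer to measures. Stephan and Terwijn [15] determine degrees of universal learners for languages under other kinds of additional information.

The usual proof of the Adleman–Blum theorem exploits density: the learner must identify several continuations of each finite segment, so one can safely wait for its reaction to any of them. A learner for a singleton has to identify just one continuation, and the oracle may help it guess which. We show that a non-high oracle cannot make such guesses systematically. Consequently, even a team of meta-learners needs a high oracle for singletons (Theorem 8). In non-uniform terms, there is a class whose members have pairwise different values at 0 and which requires the same oracles as the class of all recursive functions (Corollary 9).

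Concerning the second question, a reduction between synthesis problems always induces reductions between individual classes (Theorem 12). Hence the problems for classes with at most $1,2,3,\dots$ elements, for finite classes, for learnable classes, and for arbitrary classes have strictly increasing complexity. Finally, Theorem 14 determines which oracles below the halting problem make these problems equivalent. A low oracle can do so, although it solves none of them.

## 2 Preliminaries

### 2.1 Notations

$\mathcal R$ is the class of total recursive functions, and $\tau$ is a fixed acceptable numbering with domains $W_e$. A *program* is a $\tau$-index. We write $f[m]=(f(0),\dots,f(m))$. For a tuple $\sigma$ and a class $C$, let $\sigma f$ denote concatenation and $\sigma C=\{\sigma f\mid f\in C\}$. The class of all functions $\sigma0^\infty$ is $C_{\rm zero}$. For a set $Z$, the first $\ell$ bits of its characteristic sequence are $Z{\upharpoonright}\ell$.

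A set $A$ is *high* iff $\emptyset''\le_T A'$. Let $\kappa(i)=\min(\tau_i(i),1)$, a partial function. $A$ has *PA degree* iff it computes a total $\{0,1\}$-valued extension of $\kappa$. We use the following facts.

- **(F1)** $A$ is high iff it computes a function dominating every recursive function (Martin [13]).
- **(F2)** If $A$ is high or has PA degree, there is a uniformly $A$-recursive sequence of total functions containing all $\{0,1\}$-valued recursive functions (Jockusch [10]).
- **(F3)** Some low set has PA degree (Jockusch and Soare [11]).
- **(F4)** Every member of a finite $\Pi^0_1(B)$ subclass of $\{0,1\}^{\mathbb N}$ is $B$-recursive, since it is isolated.

### 2.2 Uniform learning in the limit

A machine $M$ *learns* $f$ iff the sequence $M(f[0]),M(f[1]),\dots$ is defined and converges to a program for $f$. *Ex* is the collection of classes learnable by a single machine.

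Following [16], fix a three-place acceptable numbering $\varphi$. A number $d$ describes the *recursive core* $\mathcal R_d=\{\varphi^d_i\mid i\in\mathbb N\}\cap\mathcal R$. A *meta-learner* $M$ has a description as an additional input; fixing this input to $d$ gives the machine $M_d$.

**Definition 1** *Let $D,A\subseteq\mathbb N$.*

1. *$D\in UniEx[A]$ iff there is a meta-learner $M$ with oracle $A$ such that $M_d$ learns $f$ for all $d\in D$ and $f\in\mathcal R_d$.*
2. *$D\in resUniEx[A]$ iff this can be achieved with $\varphi^d$-indices in place of programs.*
3. *A finite team of meta-learners learns $D$ iff, for all $d\in D$ and $f\in\mathcal R_d$, some member $M$ is such that $M_d$ learns $f$.*

Neither hypotheses nor descriptions have access to the oracle. We may assume that all machines are total, by letting them repeat the latest hypothesis found in a step-bounded simulation.

The synthesis problems to be compared are $\mathbb N$ itself and

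$$S_n=\{d\mid {\rm card}(\mathcal R_d)\le n\},\quad S_{\rm fin}=\{d\mid \mathcal R_d\text{ is finite}\},\quad S_{Ex}=\{d\mid\mathcal R_d\in Ex\},$$

where $n\ge1$. Empty cores impose no requirements, so their presence in $S_1$ is harmless. All descriptions needed below come from a standard construction.

**Lemma 2** *Let $V\subseteq\mathbb N^3$ be $\Sigma^0_3$. There is a recursive function $p\mapsto d_p$ such that*

$$\mathcal R_{d_p}=\mathcal R\cap\{\tau_e\mid(p,d_p,e)\in V\}.$$

*If $V$ does not depend on its second argument, this function can be chosen strictly increasing.*

*Proof.* Choose a recursive $a$ such that $(p,d,e)\in V$ iff $W_{a(p,d,e,v)}$ is infinite for some $v$. Given $p,d$, define a numbering whose row $\langle e,v\rangle$ has the value $\tau_e(m)$ at $m$ if $W_{a(p,d,e,v)}$ has more than $m$ elements, and is undefined at $m$ otherwise. Its core is $\mathcal R\cap\{\tau_e\mid(p,d,e)\in V\}$. Now apply the recursion theorem with parameters. In the special case, padding suffices. □

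### 2.3 Intrinsic complexity

We use the reducibilities of [6] and [16, Definition 13], without requiring the problems to be solvable. Recursive operators are monotone and effective, and each output value depends on a finite part of the input. A *meta-operator* is such an operator on pairs of functions. A sequence is *admissible* for $f$ iff it converges to a program for $f$.

**Definition 3**

1. *For $C_1,C_2\subseteq\mathcal R$, write $C_1\le_{Ex}C_2$ iff there are recursive operators $\Theta,\Xi$ such that, for all $f\in C_1$, we have $\Theta(f)\in C_2$ and $\Xi$ maps sequences admissible for $\Theta(f)$ to sequences admissible for $f$.*
2. *For $D_1,D_2\subseteq\mathbb N$, write $D_1\le D_2$ iff there are a recursive meta-operator $\Theta$ and a recursive operator $\Xi$ with the following property. If $\delta$ converges to $d\in D_1$, $f\in\mathcal R_d$, and $\Theta(\delta,f)=(\delta',g)$, then $\delta'$ converges to some $b\in D_2$ with $g\in\mathcal R_b$, and $\Xi$ maps sequences admissible for $g$ to sequences admissible for $f$.*

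*We write $D_1\le^AD_2$ if both operators may use the oracle $A$.*

These relations are transitive, and inclusion implies reducibility.

## 3 Singleton cores and oracles

### 3.1 Definition of a hard description set

As in arguments for the Adleman–Blum theorem, we use functions in which values that are hard to compute are followed by long runs of zeros.

Regard each number $x$ as a *clock*. The number 0 is a *tick* of $x$. If $s$ is a tick, the next tick $s^+$ is the least $t>s$ such that $\tau_x(s)$ converges within $t$ steps to a value at most $t$, provided such a $t$ exists. The relation "$s$ is a tick of $x$" is decidable. A clock *runs* if it has infinitely many ticks and *stops* otherwise.

**Lemma 4** *Let $A$ be non-high and let $H$ be total and $A$-recursive. Then some running clock has infinitely many ticks $s$ with $s^+>H(s)$.*

*Proof.* We may assume that $H$ is increasing. By (F1), there is an increasing $r\in\mathcal R$ with $r(u)>H(H(u))$ for infinitely many $u$. A program for $r$ is a running clock satisfying $s^+\ge r(s)$.

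For each such $u>0$, take the tick $s$ with $s<u\le s^+$. If $s^+>H(u)$, then $s^+>H(s)$. Otherwise $(s^+)^+\ge r(u)>H(H(u))\ge H(s^+)$. So one of $s,s^+$ is as required. □

Next we define a partial-recursive function $h_x$, uniformly in $x$, by Rabin's cancellation method [14].

- If $s$ is not a tick of $x$, let $h_x(s)=0$.
- If $s$ is a tick, wait for $s^+$. Then look for the least $e\le s$, not cancelled at an earlier tick, such that $\tau_e(s)$ converges within $s^+$ steps. If there is one, cancel it and let $h_x(s)=1-\min(\tau_e(s),1)$. Otherwise let $h_x(s)=0$.

**Lemma 5** *Let $x$ run. Then $h_x$ is total. If $\tau_e(s)$ converges within $s^+$ steps for infinitely many ticks $s$, then $\tau_e(m)$ is defined and differs from $h_x(m)$ for some $m$.*

*Proof.* Totality is clear. Each index below $e$ is cancelled at most once, so $e$ is eventually cancelled. □

If $x$ stops, then $h_x$ is undefined exactly at the last tick. For $c\in\{0,1\}$, let $h_x^c$ result from filling this hole with $c$. If $x$ runs, put $h_x^c=h_x$. Moreover, for every tick $s$ put

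$$h_x^{s,c}=h_x(0)\cdots h_x(s-1)\,c\,0^\infty .$$

These functions are total and uniformly recursive. If $s$ is the last tick, then $h_x^{s,c}=h_x^c$. Otherwise $h_x^{s,h_x(s)}$ agrees with $h_x$ below $s^+$.

To deal with teams, we use several clocks at once. For $n\ge 1$, $\mathbf x=(x_1,\dots,x_n)$, and $\mathbf c\in\{0,1\}^n$, let

$$f_{\mathbf x}^{\mathbf c}(m)=\sum_{i=1}^n2^{i-1}h_{x_i}^{c_i}(m).$$

We call $h_{x_i}^{c_i}$ the $i$-th *coordinate* of this function. Let $\ell(\mathbf x)$ be the code number of $\mathbf x$, and let $Y_{\mathbf x}$ be the finite set of all maps $y:\{0,1\}^{\ell(\mathbf x)}\to\{0,1\}^n$.

The oracle $\emptyset''$ decides which clocks stop and finds their last ticks. It therefore computes a program for $f_{\mathbf x}^{\mathbf c}$ from $\mathbf x$ and $\mathbf c$. So Lemma 2 justifies the following definition.

**Definition 6** *Let $d(\mathbf x,y)$ be recursive and strictly increasing in the code of $(\mathbf x,y)$, such that for all $y\in Y_{\mathbf x}$*

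$$\mathcal R_{d(\mathbf x,y)}=\{f_{\mathbf x}^{\mathbf c}\},\qquad\text{where }\mathbf c=y(\emptyset''{\upharpoonright}\ell(\mathbf x)).$$

*Let $D^*$ be the set of all these descriptions, for tuples $\mathbf x$ of all positive lengths.*

Note that $D^*$ is decidable and describes only singletons.

### 3.2 A selection lemma

A learner given $d(\mathbf x,y)$ may ignore every way of filling the holes except the selected one. But by visibly ignoring a filling, it reveals something about $\emptyset''$. The next lemma shows that this can happen only rarely. Its proof combines a list-size estimate of the kind familiar from Goldreich and Levin [8] with a bounded-width argument as in Chaitin [4].

**Lemma 7** *Let $Z\not\le_TB$, let $Q$ be a set with $q\ge1$ elements, and let $\varepsilon>0$ be rational. Let $Y_\ell$ be the set of all maps $\{0,1\}^\ell\to Q$, with the uniform distribution. Let $E_\ell\subseteq Y_\ell\times Q$ be r. e. in $B$, uniformly in $\ell$. Suppose that, for almost all $\ell$,*

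$$\Pr_y[(y,y(Z{\upharpoonright}\ell))\in E_\ell]\le\varepsilon/(2q).$$

*Then, for almost all $\ell$,*

$$\Pr_y[(y,c)\in E_\ell\text{ for some }c\in Q]\le\varepsilon.$$

*Proof.* Let the hypothesis hold for all $\ell\ge\ell_0$, and assume that the conclusion fails. Then $B$ enumerates infinitely many $\ell\ge\ell_0$, each together with a set $U\subseteq Y_\ell$ and a map $c:U\to Q$, such that $\Pr(U)>\varepsilon$ and $(y,c(y))\in E_\ell$ for all $y\in U$. From these data compute

$$L_\ell=\{\rho\in\{0,1\}^\ell\mid \Pr_y[y\in U\text{ and }y(\rho)=c(y)]\le\varepsilon/(2q)\}.$$

By hypothesis, $Z{\upharpoonright}\ell\in L_\ell$.

Let $\lambda={\rm card}(L_\ell)$, and let $F_a(y)$ be the fraction of $\rho\in L_\ell$ with $y(\rho)=a$. The values $y(\rho)$ are independent and uniform, so $F_a$ has mean $1/q$ and variance at most $1/(q\lambda)$. Averaging the condition defining $L_\ell$ over its members gives $\mathbb E[1_U F_{c(y)}(y)]\le\varepsilon/(2q)$. Therefore

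$$\frac{\varepsilon}{2q}\le\mathbb E\Big[1_U\Big(\frac1q-F_{c(y)}(y)\Big)\Big]\le\Big(\sum_{a\in Q}\mathbb E\Big[\Big(F_a-\frac1q\Big)^2\Big]\Big)^{1/2}\le\lambda^{-1/2}.$$

Thus $\lambda\le(2q/\varepsilon)^2$, independently of $\ell$.

The sets $X$ with $X{\upharpoonright}\ell\in L_\ell$ for all enumerated $\ell$ form a $\Pi_1^0(B)$ class containing $Z$. As infinitely many $\ell$ are enumerated, this class has at most $(2q/\varepsilon)^2$ members. By (F4), $Z\le_TB$, a contradiction. □

### 3.3 Characterisation of the successful oracles

**Theorem 8** *For every oracle $A$, the following are equivalent.*

1. *$A$ is high.*
2. *$\mathbb N\in resUniEx[A]$.*
3. *$S_{Ex}\in UniEx[A]$.*
4. *$S_1\in UniEx[A]$.*
5. *Some finite team of meta-learners with oracle $A$ learns $D^*$.*

*Proof.* If $A$ is high, it decides in the limit whether $\varphi_i^d$ is total. On input $(d,f[m])$, return the least $i\le m$ which is currently believed total and for which $m$ steps reveal no disagreement with $f[m]$; return 0 if there is none. For $f\in\mathcal R_d$ this converges to the least $\varphi^d$-index of $f$. So (1) implies (2). The implications (2)⇒(3)⇒(4)⇒(5) are immediate.

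It remains to derive (1) from (5). Assume that $A$ is not high and that a team of $n$ total meta-learners with oracle $A$ learns $D^*$. From now on all tuples $\mathbf x$ have length $n$, and $q=2^n$.

Call a member $M$ *refuted* on $(d,g)$ if the hypotheses of $M_d$ on $g$ either diverge, or converge to some $e$ such that $\tau_e(m)$ is defined and differs from $g(m)$ for some $m$. A refuted member does not learn $g$. We prove the following for $k=0,\dots,n$.

> **Claim $k$.** For each rational $\varepsilon>0$ there are running clocks $x_1,\dots,x_k$ such that every extension $\mathbf x$ of them by stopping clocks satisfies the following. With probability at least $1-\varepsilon$ over $y\in Y_{\mathbf x}$, for every $\mathbf c$ at least $k$ members are refuted on $(d(\mathbf x,y),f_{\mathbf x}^{\mathbf c})$.

Claim $n$, with $\varepsilon=1/2$, provides a description in $D^*$ on which the whole team fails. This is the desired contradiction.

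Claim 0 is trivial. Assume Claim $k$ for some $k<n$, and fix $\varepsilon$. Choose $x_1,\dots,x_k$ according to Claim $k$ for $\varepsilon/(2q)$. All tuples below begin with these clocks. Let $\pi$ be a recursive function such that $\tau_{\pi(e)}(m)=\lfloor\tau_e(m)/2^k\rfloor\bmod2$; it extracts coordinate $k+1$.

For a total function $g$, numbers $s<t$, and $e=M_d(g[s])$, say that $M$ *reacts to $(d,g)$ at $s$ by time $t$* if one of the following holds:

- (i) $M_d(g[m])\ne e$ for some $m$ with $s<m<t$;
- (ii) for some $m<t$, $\tau_e(m)$ converges within $t$ steps to a value other than $g(m)$;
- (iii) $\tau_{\pi(e)}(s)$ converges within $t$ steps.

This condition is monotone in $t$, and $A$ decides it from the values of $g$ below $t$. Say that $M$ *reacts at $s$* if it does so by some time.

A member that learns $g$ reacts at every $s$, by (i) or (iii). A refuted member reacts at every $s$, by (i) or (ii).

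*Step 1: reactions to all fillings.* Suppose that $x_{k+1},\dots,x_n$ all stop. Let $E_{\ell(\mathbf x)}$ consist of the pairs $(y,\mathbf c)$ such that at most $k$ members react to $(d(\mathbf x,y),f_{\mathbf x}^{\mathbf c})$ at the last tick of $x_{k+1}$. For all other $\ell$ let $E_\ell=\emptyset$.

These sets are uniformly r. e. in $A'$. Indeed, $A'$ enumerates the relevant tuples together with their last ticks. It thereby obtains programs for the functions $f_{\mathbf x}^{\mathbf c}$ and can then decide which members react.

By Claim $k$, with probability at least $1-\varepsilon/(2q)$ there are $k$ refuted members on the function actually described by $d(\mathbf x,y)$. A further member learns that function, so $k+1$ members react. Hence Lemma 7 applies with $Z=\emptyset''$ and $B=A'$. We obtain a finite set $G$ of tuples whose last $n-k$ clocks stop, such that every other tuple $\mathbf x$ of this kind satisfies:

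> (∗) With probability at least $1-\varepsilon$ over $y$, for every $\mathbf c$ at least $k+1$ members react to $(d(\mathbf x,y),f_{\mathbf x}^{\mathbf c})$ at the last tick of $x_{k+1}$.

*Step 2: a total bound on reaction times.* Now let $\mathbf x\notin G$ have arbitrary clocks $x_{k+1},\dots,x_n$, and let $s$ be a tick of $x_{k+1}$. For $i>k$, let $s_i$ be the greatest tick of $x_i$ not exceeding $s$. Let $g_{\mathbf x,s}^{\mathbf c}$ have the coordinates $h_{x_i}$ for $i\le k$ and $h_{x_i}^{s_i,c_i}$ for $i>k$. These functions are total and uniformly recursive.

Let $H(\mathbf x,s)$ be the least $t>s$ such that

- (a) some $x_i$ with $i>k$ has a tick in $(s,t]$, or
- (b) with probability at least $1-\varepsilon$ over $y$, for every $\mathbf c$ at least $k+1$ members react to $(d(\mathbf x,y),g_{\mathbf x,s}^{\mathbf c})$ at $s$ by time $t$.

Such a $t$ exists. If (a) never holds, then each $s_i$ is a last tick and $g_{\mathbf x,s}^{\mathbf c}=f_{\mathbf x}^{\mathbf c}$. As there are only finitely many $y$ and $\mathbf c$, statement (∗) then yields (b) for large $t$.

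Put $H(\mathbf x,s)=0$ if $\mathbf x\in G$ or $s$ is not a tick of $x_{k+1}$. Then

$$H(s)=\max(\{0\}\cup\{H(\mathbf x,s)\mid\ell(\mathbf x)\le s\})$$

is total and $A$-recursive. By Lemma 4, fix a running clock $w$ with $s^+>H(s)$ for infinitely many ticks $s$.

*Step 3: $x_{k+1}:=w$ satisfies Claim $k+1$.* Let $\mathbf x$ extend $(x_1,\dots,x_k,w)$ by stopping clocks. Since $w$ runs, $\mathbf x\notin G$. Consider the infinitely many ticks $s$ of $w$ which satisfy $s^+>H(s)$ and exceed both $\ell(\mathbf x)$ and all ticks of the stopping clocks. At $t=H(\mathbf x,s)<s^+$ condition (a) fails, so (b) holds. Since $Y_{\mathbf x}$ is finite, a single set $U\subseteq Y_{\mathbf x}$ of probability at least $1-\varepsilon$ witnesses (b) for infinitely many of these $s$.

Fix $y\in U$ and $\mathbf c$, and write $d=d(\mathbf x,y)$ and $f=f_{\mathbf x}^{\mathbf c}$. For each of these ticks $s$, let $\mathbf c'$ be $\mathbf c$ with entry $k+1$ replaced by $h_w(s)$. Then $g_{\mathbf x,s}^{\mathbf c'}$ agrees with $f$ below $s^+$. Hence $k+1$ members react to $(d,f)$ at $s$ by time $s^+$. By the pigeonhole principle, the same $k+1$ members do so for infinitely many $s$.

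Let $M$ be one of them. If $M_d$ diverges on $f$, then $M$ is refuted. So let it converge to $e$. For large $s$ the hypothesis at $s$ is $e$, and (i) is impossible. If (ii) occurs for such an $s$, then $M$ is refuted. Otherwise (iii) occurs infinitely often. By Lemma 5, $\tau_{\pi(e)}(m)$ is defined and differs from $h_w(m)$ for some $m$. Then $\tau_e(m)$ is defined and differs from $f(m)$, and again $M$ is refuted.

This proves Claim $k+1$ and completes the proof. □

The theorem has a consequence in which descriptions no longer appear.

**Corollary 9** *There are recursive functions $g_0,g_1,\dots$ with $g_p(0)=p$ such that, for every $A$, the class $\{g_p\mid p\in\mathbb N\}$ is learnable by a finite team with oracle $A$ iff $A$ is high.*

*Proof.* Let $f_p$ be the function described by the $p$-th element of $D^*$, and let $g_p$ be $f_p$ preceded by the value $p$. A team for this class yields a team for $D^*$: compute $p$ from the description, prefix it to the data, and shift the hypotheses back. Now apply Theorem 8. For the converse, use part (2) of that theorem with a description of $\mathcal R$. □

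Any two functions of this class have distance 1 in the Baire metric. So density, which is necessary for completeness under $\le_{Ex}$ and $\le$ (see [16, Theorems 11 and 22]), is not needed for maximal difficulty with respect to oracles.

**Remark 10** For strong uniform learning, the lower bound is elementary and holds for any fixed core $\{r\}$. Given $z$, build a numbering as in Lemma 2 whose row 0 is $r$ iff $\tau_z$ is total, whose row $i+1$ is $r$ iff $i$ is the least argument at which $\tau_z$ is undefined, and which has no other total rows. The limit of a strong learner then tells whether $\tau_z$ is total. This argument is unavailable in Theorem 8, where the learner may choose any program.

## 4 Intrinsic complexity of synthesis problems

### 4.1 A strict hierarchy

Suppose $D_1\le^AD_2$ via $\Theta$ and $\Xi$. For a number $d$ and a tuple $\sigma$, define the *label* $N_d(\sigma)$ as follows.

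- Enumerate $\Theta(d^{|\beta|},\beta)$ for $|\sigma|$ steps, for each initial segment $\beta$ of $\sigma$.
- Return the value of the first output component at the greatest argument found, or 0 if none is found.

The function $N$ is total and $A$-recursive.

**Lemma 11** *Let $d\in D_1$. For each $f\in\mathcal R_d$, the labels $N_d(f[m])$ converge to some $b\in D_2$. The functions in $\mathcal R_d$ with limit label $b$ are mapped injectively into $\mathcal R_b$ by the second component of $\Theta(d^\infty,\cdot)$.*

*Proof.* By monotonicity and finite use, the labels have the same limit as the first component of $\Theta(d^\infty,f)$. If two functions have the same image, with program $i$, then $\Xi(i^\infty)$ converges to a program for both. □

The next proof uses the locking method of L. and M. Blum [3].

**Theorem 12** *Let $C$ be a nonempty recursive core. Suppose $D_1$ contains $S_1$ and all descriptions of the classes $\sigma C$. If $D_1\le D_2$, then $C\le_{Ex}\mathcal R_b$ for some $b\in D_2$.*

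*Proof.* For each $d$ let $\sigma_0^d=(0)$. Let $\sigma_{j+1}^d$ be the first proper extension of $\sigma_j^d$ found whose label differs from $N_d(\sigma_j^d)$, if there is one. By Lemma 2 there is a $d$ with the following core:

- if all $\sigma_j^d$ exist, then $\mathcal R_d=\{\bigcup_j\sigma_j^d\}$;
- if there is a last one, say $\sigma$, then $\mathcal R_d=\sigma C$.

The lemma applies because the two cases are $\Pi_2^0$ and $\Sigma_2^0$, a program for the union is computable from $d$, and "$\tau_e\in\sigma C$" is $\Sigma_3^0$.

In either case $d\in D_1$. In the first case the labels diverge on the function in $\mathcal R_d$, contrary to Lemma 11. So the second case holds, and all extensions of $\sigma$ have the same label $b$, which lies in $D_2$.

Map $f\in C$ to the second component of $\Theta(d^\infty,\sigma f)$. On hypothesis sequences, apply $\Xi$ and then shift each program by $|\sigma|$ arguments. These operators witness $C\le_{Ex}\mathcal R_b$. □

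For a class $C$, let ${\rm Syn}(C)=\{d\mid\mathcal R_d\le_{Ex}C\}$. This is the synthesis problem for all cores no harder than $C$.

**Corollary 13**

1. *$S_1<S_2<\dots<S_{\rm fin}<S_{Ex}<\mathbb N$.*
2. *For nonempty recursive cores $C_1,C_2$, we have ${\rm Syn}(C_1)\le{\rm Syn}(C_2)$ iff $C_1\le_{Ex}C_2$.*

*Proof.* *ad (1).* The reductions are inclusions. *Ex*-reductions are injective and transfer learnability downwards, and $\mathcal R\notin Ex$ [7]. So Theorem 12 excludes $S_{n+1}\le S_n$, $S_{Ex}\le S_{\rm fin}$, and $\mathbb N\le S_{Ex}$: take for $C$ a class with $n+1$ elements, $C_{\rm zero}$, and $\mathcal R$, respectively.

*ad (2).* If $C_1\le_{Ex}C_2$, then ${\rm Syn}(C_1)\subseteq{\rm Syn}(C_2)$. Conversely, all classes with at most one element and all classes $\sigma C_1$ are *Ex*-reducible to $C_1$. So Theorem 12 gives $C_1\le_{Ex}\mathcal R_b\le_{Ex}C_2$ for some $b$. □

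Thus the ordering of the nonempty recursive cores by $\le_{Ex}$ reappears among the unsolvable uniform problems, with the singleton problem as its least element.

### 4.2 Characterisation of the collapsing oracles

By Theorem 8, the problems in Corollary 13 are all solved by the same oracles. We now determine how much less is needed to reduce them to one another.

**Theorem 14** *For $A\le_T\emptyset'$, the following are equivalent.*

1. *$\mathbb N\le^AS_1$.*
2. *$S_{n+1}\le^AS_n$ for some $n\ge1$.*
3. *$A$ is high or has PA degree.*

*Proof.* Clearly (1) implies (2).

*(3)⇒(1).* Take a sequence $(u_i)$ as in (F2). Write $\chi_f$ for the characteristic function of the graph of $f$. As $A\le_T\emptyset'$, the relation "$\tau_e$ is total and $\chi_{\tau_e}=u_i$" is $\Pi_2^0$. Lemma 2 gives descriptions $d_i\in S_1$ with $\mathcal R_{d_i}=\{f\in\mathcal R\mid\chi_f=u_i\}$.

Let $\Theta(\delta,f)=(\delta',f)$ with $\delta'(m)=d_i$, where $i\le m$ is least such that $u_i[m]=\chi_f[m]$, and $i=m$ if there is no such index. For $f\in\mathcal R$, the sequence $\delta'$ converges to a description of $\{f\}$. Let $\Xi$ be the identity.

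*(2)⇒(3).* Let $N$ be the label function of a reduction $S_{n+1}\le^AS_n$. Assume that $A$ is neither high nor of PA degree. We show that $\{z\mid\tau_z\text{ is total}\}$ is $\Sigma_2^0(A)$. Since this set is $\Pi_2^0$-complete, $A$ is then high, a contradiction.

We borrow a device from Jockusch [10]. To compute $J_z(\langle m,i\rangle)$, run $\kappa(i)$ and $\tau_z(m)$ in parallel. Return 0 if $\tau_z(m)$ converges first, and otherwise return $\kappa(i)$ when it converges. If $\tau_z$ is total, so is $J_z$. If not, some row of $J_z$ equals $\kappa$, so $J_z$ has no total $\{0,1\}$-valued $A$-recursive extension.

For a clock $w$ and a function $X$, let $X^w$ take the value $X(m)$ at the $m$-th tick of $w$, counting from 0, and the value 0 at non-ticks.

A *clash* for $d$ is a set of $n+1$ functions from $C_{\rm zero}$ on which $N_d$ has the same limit. Clashes are r. e. in $A'\le_T\emptyset''$, uniformly in $d$. So Lemma 2 provides descriptions $d_{z,w}$, computable from $z$ and $w$, whose cores are

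- $\{J_z^w\}$, if $\tau_z$ is total;
- the first clash enumerated for $d_{z,w}$, if $\tau_z$ is not total and a clash exists;
- empty otherwise.

All of them lie in $S_{n+1}$. By Lemma 11 the second case cannot occur. Hence there is no clash for $d_{z,w}$ if $\tau_z$ is not total.

Given $z,w$, call a binary tuple $\sigma$ of length $s+1$ *stable until $t$* if $N_{d_{z,w}}(\sigma0^j)=N_{d_{z,w}}(\sigma)$ for all $j\le t-s$. Let $H(z,w,s)$ be the least $t>s$ such that

- (a) $\tau_z(0),\dots,\tau_z(s)$ all converge within $t$ steps, or
- (b) no $n+1$ distinct binary tuples of length $s+1$ that are stable until $t$ have the same label.

If $\tau_z$ is total, then (a) eventually holds. If not, the absence of clashes makes (b) eventually hold. So $H(s)=\max_{z,w\le s}H(z,w,s)$ is total and $A$-recursive. Fix a running clock $w$ for this function according to Lemma 4, and put

$$P_{z,m}=\{X\in\{0,1\}^{\mathbb N}\mid N_{d_{z,w}}(X^w[j])=N_{d_{z,w}}(X^w[m])\text{ for all }j\ge m\}.$$

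These classes are uniformly $\Pi_1^0(A)$. If $\tau_z$ is total, Lemma 11 shows that $J_z\in P_{z,m}$ for some $m$.

If $\tau_z$ is not total, then every $P_{z,m}$ is finite. Otherwise it has distinct members $X_0,\dots,X_n$ for which the tuples $X_i^w[m]$ coincide. Choose a tick $s\ge z,w,m$ with $s^+>H(s)$, so large that the tuples $X_i^w[s]$ are distinct and $\tau_z$ is undefined at some argument up to $s$. The functions $X_i^w$ vanish strictly between $s$ and $s^+$. Therefore these $n+1$ tuples have the same label and are stable until $t=H(z,w,s)$. So both (a) and (b) fail at $t$, which is impossible.

By (F4), all members of these finite classes are $A$-recursive, so none extends $J_z$. Altogether,

$$\tau_z\text{ is total}\iff\exists m\ [P_{z,m}\text{ contains an extension of }J_z].$$

By compactness, the condition in brackets is $\Pi_1^0(A)$. This is the required $\Sigma_2^0(A)$ definition. □

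Together with (F3) and Theorem 8, this yields the following.

**Corollary 15** *There is a low set $A$ such that $\mathbb N\le^AS_1$ but $S_1\notin UniEx[A]$.*

The hypothesis $A\le_T\emptyset'$ cannot be omitted from Theorem 14.

**Remark 16** *There is a set $A$ of PA degree with $\mathbb N\not\le^AS_1$.*

*Proof.* Fix $d$ with $\mathcal R_d=\mathcal R$, and start with the $\Pi_1^0$ class of all $\{0,1\}$-valued extensions of $\kappa$. By compactness, it suffices to shrink any nonempty $\Pi_1^0$ class $P$ of oracles to one on which a given pair of oracle programs $\Theta,\Xi$ fails. We use the effective Baire theorem: if uniformly $\Pi_1^0$ classes cover the recursive points of a cylinder in $\{0,1\}^{\mathbb N}$, then one of them contains a subcylinder.

Let $P(f,m,b)$ consist of the $A\in P$ for which $N_d(f[j])=b$ for all $j\ge m$. By compactness, the classes $\{f\in\{0,1\}^{\mathbb N}\mid P(f,m,b)\ne\emptyset\}$ are uniformly $\Pi_1^0$. If they miss a recursive point, $P$ itself will do. Otherwise fix $m,b$ and a cylinder $U$ on which $P(f,m,b)\ne\emptyset$. If $\mathcal R_b$ is not a singleton, pass to $P(f,m,b)$ for any recursive $f\in U$.

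So let $\mathcal R_b=\{\tau_i\}$. Let $P'(f,m',e)$ consist of the $A\in P(f,m,b)$ for which $\Xi^A(i^\infty)$ takes no value other than $e$ beyond position $m'$. If all these classes are empty for some recursive $f\in U$, pass to $P(f,m,b)$, where $\Xi^A(i^\infty)$ never converges. Otherwise there are $m',e$ with $P'(f,m',e)\neq\emptyset$ on a whole subcylinder. Choose a recursive $f\ne\tau_e$ in it and pass to $P'(f,m',e)$. □

## 5 Summary

We have compared the synthesis of learners for singleton classes with the general synthesis problem.

With respect to oracles there is no difference. A decidable set of descriptions of singletons already requires a high oracle, even for teams (Theorem 8). With respect to the reducibility of [16] the picture is reversed. Singletons yield the greatest degree among the solvable problems, but the least degree among the problems ${\rm Syn}(C)$ (Corollary 13).

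Among the oracles below $\emptyset'$, those that are high or of PA degree collapse the whole hierarchy, and all others preserve every step $S_n<S_{n+1}$ (Theorem 14). We leave open a characterisation of the collapsing oracles that are not below $\emptyset'$.
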